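# The Least Flux Energy for Noise-Robust Sensorless Control of an Unloaded Magnetic Bearing Axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensorless observers for magnetic levitation have been proved convergent under the assumption that the flux is not square integrable. We determine how much flux is needed when the currents are measured with noise, for an unloaded axis of the standard unsaturated bearing model with bounded voltages. Let $\Gamma$ be the asymptotic small-signal gain from the $\mathcal L_2$ norm of the noise to the position error. For every causal observer and controller that centres the rotor with finite $\Gamma$, the flux energy up to time $T$ grows at least like an explicit constant times $\ln T$. Below an explicit threshold on $\Gamma$ it grows linearly. Above the threshold the constant is optimal: a locally convergent second order controller approaches it, using a square-wave voltage whose frequency grows like $\sqrt t$. In this range complementarity control needs strictly more energy at equal gain. If the currents never change sign, every finite gain requires positive mean power.

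## 1 Introduction

A sensorless magnetic bearing infers the rotor position from the voltages and currents of its coils. On an axis that carries no load, no force is needed at rest, so one would like to switch the flux off and save the copper losses. Without flux, however, the currents say nothing about the position. This paper asks how fast the flux may be removed.

Two lines of work bear on the question. The first designs nonlinear observers for exact measurements. Bobtsov, Pyrkin, Ortega and Vedyakov [1] reconstruct the flux $\lambda$ under a determinant condition, and then the mechanical coordinates under the condition $\lambda\notin\mathcal L_2$. They suggest that amplifier switching ripple may supply the excitation, and that complementarity control [2], which energizes one magnet at a time, may be used with their observer to save energy. They list noise among the open issues. Later designs use signal injection [3,4] or algebraic identities [5,6]. In [6] excitation on a single time interval suffices.

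The second line studies robustness limits of linearized models. Thibeault and Smith [7] treat a constant bias flux. Maslen, Montie and Iwasaki [8] show that a periodic flux relaxes those limits, and Peterson, Middleton and Freudenberg [9] explain why. These analyses start from a prescribed flux waveform. We know of no earlier bound that covers all waveforms and all nonlinear, time-varying designs.

We prove such a bound for the horizontal axis of the 2-dof system of [1], and we show that it is sharp. Let $V$ be the voltage limit, $m$ the mass, $R$ the resistance, $c$ the nominal gap and $k$ the magnetic constant. Every design that centres the rotor, and whose small-signal noise gain satisfies $\Gamma_2<\Gamma<\infty$, obeys

$$
\liminf_{T\to\infty}\frac1{\ln T}\int_0^T|\lambda|^2dt\ \ge\ \frac{2k^2\Gamma^2}{\Gamma^4-\Gamma_2^4},\qquad \Gamma_2^4:=\frac{12\,kcR^2}{5\,mV^2}.
$$

Every larger constant is achieved, for small initial states and small noise, by an explicit controller with unbounded switching frequency. If $\Gamma<\Gamma_2$, the energy grows linearly. Complementarity control obeys the lower bound with $\Gamma_2^4$ doubled, and for currents of constant sign the threshold is infinite.

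The reason for the threshold is that the flux which reveals the position also destabilizes the voltage-driven rotor. A fast alternating flux gives much information and little instability, and the voltage limit bounds the ratio of the two.

Section 2 formulates the problem. Section 3 proves the lower bound and Section 4 presents the controller. Section 5 collects open questions. The closed-loop analysis is in the Appendix.

## 2 Model of the Bearing and Problem Formulation

With the coils of the horizontal axis numbered $j=1,2$, the model of [1] is

$$
\dot\lambda_j=-RI_j+u_j,\qquad m\ddot X=\frac{\lambda_1^2-\lambda_2^2}{2k},\qquad I_j=\frac{c+(-1)^jX}{k}\lambda_j. \tag{1}
$$

Here $X$ is the position, and $\lambda_j,I_j,u_j$ are the fluxes, currents and voltages. We write $x:=\operatorname{col}(X,\dot X,\lambda_1,\lambda_2)$ and assume the following.

- **(A1)** The positive parameters $m,k,c,R$ are known, and there is no external force.
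- **(A2)** The voltages are measurable functions with $|u_j|\le V$.
- **(A3)** The measurement is $y=I+n$, with $n$ locally square integrable.

A *scheme* is any causal map from $y$ to a voltage $u$ satisfying (A2) and an estimate $\hat X$. It need not be continuous or finite-dimensional. A *nominal motion* $x^0$ is a closed-loop solution on $[0,\infty)$ with $n=0$, $|X^0|<c$ and $X^0(t)\to0$.

Let $\tilde X:=X-\hat X$. The *flux energy* and the *noise gain* along a nominal motion are

$$
E(T):=\int_0^T|\lambda^0|^2dt,\qquad 
\Gamma:=\limsup_{t\to\infty}\ \limsup_{\epsilon\downarrow0}\ \frac1\epsilon\sup\big|\tilde X(t)-\tilde X^0(t)\big|. \tag{2}
$$

The supremum is over the closed-loop solutions on $[0,t]$ with $\|n\|_{\mathcal L_2(0,t)}\le\epsilon$ and $|x(0)-x^0(0)|\le\epsilon$, in any fixed norm on the state. The problem is to find the slowest growth of $E$ that is compatible with a given $\Gamma$.

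We consider three classes of nominal motions, indexed by $\nu$:

- $\nu=2$: no restriction.
- $\nu=1$: complementarity, that is, $\lambda_1^0\lambda_2^0\equiv0$.
- $\nu=0$: neither current changes sign.

Their thresholds are

$$
\Gamma_\nu:=\Big(\frac{24\,kcR^2}{5\nu\,mV^2}\Big)^{1/4}\quad(\nu=1,2),\qquad\Gamma_0:=\infty .
$$

**Remark 1.** With $\hat X\equiv0$, definition (2) measures the regulation error, so it covers both observation and control. For a linear loop that forgets its initial state, $\Gamma$ is also the upper limit of the standard deviation of the error under unit white noise. Since $X^0\to0$, the copper losses are asymptotic to $Rc^2E(T)/k^2$ whenever $E$ is unbounded.

**Remark 2.** Put $\tau_0:=k/(Rc)$. Take $c$, $\tau_0$ and $\sqrt{kmc}/\tau_0$ as units of length, time and flux. Take $c/k$ and $1/\tau_0$ times the flux unit as units of current and voltage. Then $m=k=c=R=1$, and the units of $E$ and $\Gamma$ are $mRc^2$ and $k/(c\sqrt{mR})$. We use these units from now on. The statements of Propositions 4 and 5 are invariant under this scaling and are given in physical units.

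## 3 Lower Bound on the Flux Energy

Fix a scheme and a nominal motion of class $\nu$ with $\Gamma<\infty$. The argument has four parts.

1. Construction of a neighbouring motion that the noise can hide.
2. An interpolation inequality that expresses the voltage limit.
3. A bound on the information gained while the instability is weak.
4. Combination of these estimates.

The letter $C$ denotes constants independent of time.

### 3.1 A motion hidden by the noise

Let $\ell:=\operatorname{col}(\lambda_1^0,-\lambda_2^0)$ and $D=\operatorname{diag}(d_1,d_2):=\operatorname{diag}(1-X^0,1+X^0)$. There is $d_0\in(0,1]$ with $d_0\le d_j\le2$. By (1) and (A2), $\ell$, $\dot\ell$ and $\ddot X^0$ are bounded. Barbalat's lemma then gives $\dot D\to0$.

Keep the nominal voltage and perturb the initial state. The variations $e$ of $X$ and $\mu$ of $\lambda$ satisfy

$$
\ddot e=\ell^\top\mu,\qquad\dot\mu=-D\mu+\ell e,
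$$

and the variation of the current is $-\dot\mu$. Take $e(0)=\dot e(0)=1$ and $\mu(0)=0$, and let $J_0>0$ be the squared norm of this initial vector.

As in Chetaev's instability method, consider the indefinite form $W:=e\dot e-|\mu|^2/2$. It satisfies $\dot W=\dot e^2+\mu^\top D\mu\ge0$. Hence $e\dot e\ge W\ge1$ and $e\ge1$. Define

$$
v:=\frac\mu e,\qquad h:=\frac{\dot\mu}e=\ell-Dv,\qquad r:=\frac W{e^2}>0,\qquad\rho:=\frac{\dot e}e=r+\frac{|v|^2}2,
$$

$$
J(t):=\frac1{e^2(t)}\Big(J_0+\int_0^t|\dot\mu|^2\Big),\qquad s(t):=\ln e(t)=\int_0^t\rho,\qquad\Lambda(t):=\max_{[0,t]}\ln\frac1r\ge0 .
$$

The signal $J$ measures the information about the present position, and $r$ measures the instability. Differentiation gives

$$
\dot v=\ell-(D+\rho)v=h-\rho v,\qquad\dot\rho=\ell^\top v-\rho^2, \tag{3}
$$

$$
\dot r=-r^2+v^\top Dv+\tfrac14|v|^4, \tag{4}
$$

$$
\dot J=|h|^2-2\rho J. \tag{5}
$$

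Since $\rho>0$, equations (3) show in turn that $v$, $\rho$, $\dot\rho$, $\dot v$ and $\ddot v$ are bounded. So are $h$ and $r$. We also use

$$
\omega:=r+|v|^2/r\ \ge\ 2|v| .
$$

**Proposition 1.** *Let $0<J_*<\Gamma^{-2}$. Then $J(t)\ge J_*$ for all large $t$, and*

$$
E(T)\ge2J_*\,s(T)-C,\qquad J(t)\le C\,(1+\Lambda(t)). \tag{6}
$$

*Proof.* Fix $t$. Perturb the initial state by $\epsilon/(e(t)\sqrt{J(t)})$ times the vector chosen above, and apply the nominal voltage. Let $n$ be the nominal current minus the perturbed one. The measurement is then the nominal one. Thus we have a closed-loop solution on $[0,t]$, and its estimate $\hat X$ is the nominal estimate.

Because $J_0>0$, this solution meets both constraints in (2) for small $\epsilon$. Its position at time $t$ differs from $X^0(t)$ by $\epsilon J(t)^{-1/2}+o(\epsilon)$. Therefore $\limsup J^{-1/2}\le\Gamma$, which is the first claim.

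From $\ell=h+Dv$ and $h=\dot v+\rho v$ we get

$$
|\ell|^2-|h|^2=\frac d{dt}(v^\top Dv)+v^\top(D^2+2\rho D-\dot D)v .
$$

The last term is eventually nonnegative, so $E(T)\ge\int_0^T|h|^2-C$. By (5),

$$
\int_0^T|h|^2\ge2\int_0^T\rho J-J_0\ge2J_*s(T)-C .
$$

This proves the first inequality in (6).

For the second, boundedness of the signals gives $\frac d{dt}(\ell^\top v)=|h|^2+O(|v|)$. By (4), $2d_0|v|\le d_0\omega\le\dot r/r+2r$. Together with (5) and $\rho\ge r$, this yields a constant $K\ge J_0$ such that

$$
\frac d{dt}\big(J-\ell^\top v-K\ln r\big)\le2r(K-J).
$$

If $J(t)>K$, integrate from the last time $t'<t$ at which $J(t')=K$. We obtain $J(t)\le C+K\ln(r(t)/r(t'))\le C+K\Lambda(t)$. ∎

### 3.2 An interpolation inequality

The next result is a local form of a sharp Kolmogorov-type inequality for periodic functions, whose extremal is an Euler spline [10]. We need a version on an interval with an exceptional set, so we give a direct proof.

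**Proposition 2.** *Let $z$ be a scalar function on a compact interval $\mathcal T$, with $\dot z$ Lipschitz and $|\ddot z|\le\bar V$, where $\bar V>0$. Let $F\subset\mathcal T$ be measurable, and assume $z\ddot z\ge0$ almost everywhere outside $F$. Then*

$$
\int_F\dot z^2\le\sqrt{5/6}\;\bar V\,|F|^{1/2}\|z\|_{\mathcal L_2(\mathcal T)}+2\|z\|_\infty\|\dot z\|_\infty .
$$

*Proof.* On an interval where $z\dot z\ne0$, the function $z$ is monotone and has one sign, so $\int\dot z^2\le\|z\|_\infty\|\dot z\|_\infty$ there. This accounts for the parts of $\mathcal T$ before the first and after the last zero of $z\dot z$, and for the case of no zero. It remains to obtain the first term when $z\dot z$ vanishes at both ends of $\mathcal T$.

Suppose first that $\bar V=1$, and let $S:=z\dot z\,(8+2\dot z^2+7|z|)/12$. Then

$$
\dot S=\tfrac23\dot z^2+\tfrac16\dot z^4+\tfrac76|z|\dot z^2+z\ddot z\,\big(\tfrac23+\tfrac12\dot z^2+\tfrac7{12}|z|\big).
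$$

Outside $F$ we have $\dot S\ge0$. On $F$ we use $z\ddot z\ge-|z|$ to get

$$
\tfrac54z^2+\tfrac16-\dot z^2+\dot S\ \ge\ \tfrac16\big(\dot z^2+2|z|-1\big)^2\ge0 .
$$

Since $S$ vanishes at both ends, $\int_F\dot z^2\le\frac54\int_{\mathcal T}z^2+\frac16|F|$.

For general $\bar V$ and any $H>0$, apply this to $z(Ht)/(\bar VH^2)$. It gives

$$
\int_F\dot z^2\le\frac5{4H^2}\int_{\mathcal T}z^2+\frac{\bar V^2H^2}6|F| .
$$

Taking the infimum over $H$ finishes the proof. ∎

### 3.3 Information under weak instability

Put $J_\nu^\star:=\Gamma_\nu^{-2}=\frac12\sqrt{5\nu/6}\,V$. For an interval $\mathcal T$, let

$$
\mathcal R:=\int_{\mathcal T}r,\qquad\mathcal Q:=\int_{\mathcal T}\frac{|v|^2}r .
$$

**Proposition 3.** *For every $\varepsilon>0$ there are $r_0,T_0>0$ such that, on every compact interval $\mathcal T\subset[T_0,\infty)$ on which $r\le r_0$,*

$$
\int_{\mathcal T}|h|^2\le2J^\star_\nu\sqrt{\mathcal R\mathcal Q}+\varepsilon(\mathcal R+\mathcal Q+1). \tag{7}
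$$

*Proof.* Let $\theta\in(0,1/4)$. In this proof $C$ depends only on $V$.

*Small signals.* By (4), $\frac d{dt}(1/r)\le1$. So if $t\ge1$ and $r(t)\le r_0\le1/2$, then $r\le2r_0$ on $[t-1,t]$. Integrating (4) gives $d_0\int_{t-1}^t|v|^2\le3r_0$. Since $\ddot v$ is bounded, interpolation shows that $v(t)$ and $\dot v(t)$ tend to zero with $r_0$, uniformly in $t$. The same then holds for $\rho(t)$ and, by (3), for $\ell(t)$.

We can therefore choose $r_0$ and $T_0$ so that, on $\mathcal T$,

$$
|v|,\ |\dot v|,\ |\ell|,\ \rho,\ |X^0|,\ |\dot X^0|\ \le\ \theta .
$$

Now $|\dot\ell_j|\le V+2\theta$ and

$$
\ddot v_j=\dot\ell_j-(d_j+\rho)\dot v_j-(\dot d_j+\dot\rho)v_j, \tag{8}
$$

so $|\ddot v_j|\le V+C\theta$.

*Windows.* Split $\mathcal T$ into consecutive windows on which $\int\omega=\theta$, except that the last may have a smaller integral. There are at most $1+(\mathcal R+\mathcal Q)/\theta$ windows. Let $\mathcal W$ be one of them, with integrals $\mathcal R_{\mathcal W}$ and $\mathcal Q_{\mathcal W}$. By (4), $|\dot r/r|\le3\omega$, so $\max_{\mathcal W}r\le\exp(3\theta)\min_{\mathcal W}r$. Hence

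$$
|\mathcal W|\int_{\mathcal W}|v|^2\le\exp(3\theta)\,\mathcal R_{\mathcal W}\mathcal Q_{\mathcal W},\qquad\int_{\mathcal W}|v|\le\frac\theta2,\qquad\int_{\mathcal W}|v|^2\le\theta^2. \tag{9}
$$

We claim that

$$
\int_{\mathcal W}|h|^2\le2J^\star_\nu\sqrt{\mathcal R_{\mathcal W}\mathcal Q_{\mathcal W}}+C\theta^2. \tag{10}
$$

*Classes $\nu=1,2$.* Let $F_j:=\{t\in\mathcal W:\ell_j(t)\ne0\}$, so that $|F_1|+|F_2|\le\nu|\mathcal W|$. Almost everywhere outside $F_j$ we have $\ell_j=\dot\ell_j=0$. There, (3) and (8) give

$$
\dot v_j=-(d_j+\rho)v_j,\qquad v_j\ddot v_j=\big((d_j+\rho)^2-\dot d_j-\dot\rho\big)v_j^2\ge(1-3\theta)v_j^2\ge0 .
$$

So Proposition 2 applies to $v_j$ with the set $F_j$, and the integral of $\dot v_j^2$ outside $F_j$ is at most $4\theta^2$. Summing over $j$ with the Cauchy–Schwarz inequality, we get

$$
\int_{\mathcal W}|\dot v|^2\le\sqrt{5\nu/6}\,(V+C\theta)\Big(|\mathcal W|\int_{\mathcal W}|v|^2\Big)^{1/2}+C\theta^2 .
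$$

Now (10) follows from (9), from $\sqrt{\mathcal R_{\mathcal W}\mathcal Q_{\mathcal W}}\le\theta$ and from $|h|^2\le|\dot v|^2+C\theta|v|$.

*Class $\nu=0$.* Each $\ell_j$ has one sign, so

$$
\int_{\mathcal W}|\ell_j|=\Big|\int_{\mathcal W}\big(\dot v_j+(d_j+\rho)v_j\big)\Big|\le3\theta .
$$

Thus $\int_{\mathcal W}|\ell|^2\le6\theta^2$. Since $|h|^2\le2|\ell|^2+8|v|^2$, inequality (10) holds with $J^\star_0=0$.

Finally, sum (10) over the windows, use the Cauchy–Schwarz inequality, and take $C\theta\le\varepsilon$. ∎

### 3.4 The energy bound

**Proposition 4 (lower bound).** *Consider (1) under (A1)–(A3), any scheme, and a nominal motion of class $\nu\in\{0,1,2\}$ with $\Gamma<\infty$.*

*(i) If $\Gamma<\Gamma_\nu$, then $\liminf_{T\to\infty}E(T)/T>0$.*

*(ii) If $\Gamma\ge\Gamma_\nu$, then*

$$
\liminf_{T\to\infty}\frac{E(T)}{\ln T}\ge\frac{2k^2\Gamma^2}{\Gamma^4-\Gamma_\nu^4}, \tag{11}
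$$

*where the right-hand side is $+\infty$ for $\Gamma=\Gamma_\nu$.*

*Proof.* Fix $J_*\in(0,\Gamma^{-2})$. Put $\kappa_*:=1-(J_*/J^\star_\nu)^2$, which is $-\infty$ for $\nu=0$. We first show that, for every $\kappa\ge0$ with $\kappa>\kappa_*$,

$$
\Lambda(t)\le\kappa s(t)+C+C\ln(1+\Lambda(t)). \tag{12}
$$

Choose $\varepsilon\in(0,\min\{1,J_*\})$ so small that

$$
1-(1-\varepsilon)\Theta\le\kappa,\qquad\text{where}\quad\Theta:=\frac{J_*-\varepsilon}{(J^\star_\nu)^2/J_*+\varepsilon}.
$$

Take $r_0$ and $T_0$ from Proposition 3. Enlarge $T_0$ so that $J\ge J_*$ and $d_j\ge1-\varepsilon$ on $[T_0,\infty)$.

If $t\le T_0$ or $r(t)\ge r_0$, then $\ln(1/r(t))\le C$. Otherwise, let $t_1\ge T_0$ be the least time such that $r\le r_0$ on $\mathcal T:=[t_1,t]$. Then $r(t_1)\ge\min\{r_0,r(T_0)\}$. By (5) and (6),

$$
\int_{\mathcal T}|h|^2\ge J_*\int_{\mathcal T}\frac{|h|^2}J=J_*\Big(\ln\frac{J(t)}{J(t_1)}+2\int_{\mathcal T}\rho\Big)\ge2J_*\mathcal R-C-C\ln(1+\Lambda(t)).
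$$

Compare this with (7), using $2J^\star_\nu\sqrt{\mathcal R\mathcal Q}\le J_*\mathcal R+(J^\star_\nu)^2\mathcal Q/J_*$. The result is

$$
\mathcal Q\ge\Theta\mathcal R-C-C\ln(1+\Lambda(t)).
$$

Dividing (4) by $r$ and integrating, we conclude that

$$
\ln\frac{r(t_1)}{r(t)}\le\mathcal R-(1-\varepsilon)\mathcal Q\le\kappa\mathcal R+C+C\ln(1+\Lambda(t)).
$$

Since $\mathcal R\le s(t)$, in every case $\ln(1/r(t))$ is bounded by the right-hand side of (12). That side is nondecreasing in $t$, so (12) follows.

In case (i), choose $J_*>J^\star_\nu$ and $\kappa=0$. By (12), $\Lambda$ is bounded. Then $\dot s\ge r\ge\exp(-\Lambda)$ has a positive lower bound, and (6) gives the claim.

In case (ii) we have $\kappa_*>0$. Let $\kappa>\kappa_*$. Applying (12) with a slightly smaller constant and absorbing the logarithm gives $\Lambda\le\kappa s+C$. Hence $\dot s\ge\exp(-\kappa s-C)$, and so $\kappa s(T)\ge\ln T-C$. By (6), $\liminf E(T)/\ln T\ge2J_*/\kappa$. Letting $\kappa\downarrow\kappa_*$ and then $J_*\uparrow\Gamma^{-2}$ gives (11). ∎

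**Remark 3.** The condition $\lambda\notin\mathcal L_2$ of [1] is thus necessary for a finite noise gain, whatever the observer. It is not sufficient. A nominal motion with $|\lambda^0|^2\sim1/(t\ln t)$ satisfies it, and every scheme has infinite gain along such a motion.

## 4 A Sensorless Controller That Approaches the Bound

We first construct the ripple and then the feedback. Fix $\gamma>\Gamma_2$ and $\beta>2\gamma^2/(\gamma^4-\Gamma_2^4)$, in the units of Remark 2.

### 4.1 Switching ripple

For $V_1\in(0,V)$, define $Q$, $\Omega$ and $\alpha>1$ by

$$
Q:=\frac{3\beta^2}{5V_1^2}=\alpha(\alpha-1),\qquad\Omega:=V_1\sqrt{\frac2{3\beta}} .
$$

With $\alpha_1:=\beta\gamma^2/2$, the condition on $\beta$ reads $\alpha_1(\alpha_1-1)>3\beta^2/(5V^2)$. So $\alpha<\alpha_1$ when $V_1$ is close to $V$. Fix such a $V_1$, and then $L>0$ so large that

$$
\gamma_1:=\sqrt{2\alpha/\beta}\,(1+\alpha/L)^2<\gamma .
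$$

Let $P$ be the Euler spline given by $P(\vartheta)=\vartheta/2-\vartheta^3/6$ on $[-1,1]$ and $P(\vartheta+2)=-P(\vartheta)$. It is of class $C^2$, and $P'''$ is a square wave of amplitude one. The mean values of $(P'')^2$ and $(P')^2$ are $1/3$ and $2/15$. With $\vartheta:=\frac23\Omega t^{3/2}$, set

$$
N:=V_1\Omega^{-3}t^{-3/2}P(\vartheta),\qquad M:=\dot N+N,\qquad b:=\dot M+M,\qquad U:=\dot b+b .
$$

Then $N=O(t^{-3/2})$, $M=O(t^{-1})$ and $b=V_1\Omega^{-1}t^{-1/2}P''+O(t^{-1})$. Up to terms $O(t^{-1/2})$,

$$
U=V_1P''',\qquad2tb^2=3\beta(P'')^2,\qquad2t^2M^2=\tfrac{15}2Q(P')^2. \tag{13}
$$

At $X=0$, the voltage $U$ sustains the flux $b$ in both coils. This flux is nearly a triangular wave, and it has arbitrarily large zeros.

### 4.2 Sensorless controller

The clock $t$ of the controller starts at a large zero $t_0$ of $b$, with $\zeta(t_0)=0$. The controller demodulates the current difference and modulates the ripple amplitude:

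$$
\begin{aligned}
\iota&=-\frac{tb}\beta(y_1-y_2)-\zeta_1,\\
t\dot\zeta_1&=\zeta_2+2\alpha\iota,\qquad t\dot\zeta_2=-L^2\zeta_1-2L\zeta_2+2\alpha^2\iota,\\
f&=-\frac{(L^2+Q)\zeta_1+(2L+1)\zeta_2}{\beta t},\\
u_1&=\operatorname{sat}\big(U(1+f)\big),\qquad u_2=\operatorname{sat}\big(U(1-f)\big).
\end{aligned} \tag{14}
$$

Here $\operatorname{sat}$ is the projection onto $[-V,V]$. In the next statement, time is counted from the start of the controller.

**Proposition 5 (sharpness).** *Consider (1) under (A1)–(A3). Let $\gamma>\Gamma_2$ and $\beta>2k^2\gamma^2/(\gamma^4-\Gamma_2^4)$, and apply (14) with $t_0$ large enough. There are $\epsilon_0,\sigma,C>0$ such that, whenever $|x(0)|\le\epsilon_0$ and $\|n\|_{\mathcal L_2(0,\infty)}\le\epsilon_0$, the solution exists for all time and satisfies $|X|<c$, $x(t)\to0$, and*

$$
|X(t)|\le\gamma\|n\|_{\mathcal L_2(0,t)}+C(1+t)^{-\sigma}|x(0)|,\qquad\int_0^T|\lambda|^2dt=\beta\ln T+O(1).
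$$

The proof is in the Appendix. We note four consequences and comparisons.

- **(R1)** With $\hat X\equiv0$ and $x^0(0)=0$, the scheme (14) has $X^0\equiv0$ and $\Gamma\le\gamma$. The bound (11) decreases with $\Gamma$. Hence, for $\gamma>\Gamma_2$, the infimum of $\liminf E(T)/\ln T$ over all schemes and nominal motions with $\Gamma\le\gamma$ equals $2k^2\gamma^2/(\gamma^4-\Gamma_2^4)$.
- **(R2)** The number $\Gamma_2$ is the infimum of the gains achievable with zero mean power. For the 2-dof parameters of [1], read in SI units, and $V=24$ V, it is about $0.018\ \mathrm{m/(A\,s^{1/2})}$.
- **(R3)** Since $\Gamma_1^4=2\Gamma_2^4$, complementarity control stays strictly above the infimum in (R1) for every $\gamma>\Gamma_2$. At equal noise gain, energizing both magnets uses less energy in the long run than energizing one at a time.
- **(R4)** Switching ripple supplies the excitation, as anticipated in [1], and it does so at an asymptotically optimal cost. The currents must reverse: by Proposition 4 with $\nu=0$, ripple on unidirectional currents cannot combine a finite gain with zero mean power.

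## 5 Concluding Remarks and Future Research

For an unloaded axis, the qualitative condition $\lambda\notin\mathcal L_2$ has been replaced by a sharp relation between flux energy, noise gain and supply voltage. The lower bound holds for every causal design that centres the rotor. The matching construction is local. On a loaded axis the question takes a different form, because supporting the weight already requires linear growth of the energy.

Several questions remain open.

- We have not determined whether (11) is sharp for complementarity control, nor the least mean power below $\Gamma_2$.
- It is not known whether the same trade-off can be achieved with a large domain of attraction.
- The switching frequency of (14) grows without bound. Model (1) omits eddy currents, switching losses and force disturbances, and these will limit in practice how far the flux can be reduced.

## Appendix A. Proof of Proposition 5

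Here $t\ge t_0$ is the clock of the controller and $\epsilon:=t_0^{-1/2}$. The constants $C$, and those in $O(\cdot)$, are independent of $t_0$.

**The averaged loop.** Let a prime on a state denote $d/d\ln t$. Write as $z'=Az+Bw$ the linear system with state $z=\operatorname{col}(z_1,z_2,\zeta_1,\zeta_2)$ given by

$$
\begin{aligned}
z_1'&=z_2,&z_2'&=z_2+Qz_1-(L^2+Q)\zeta_1-(2L+1)\zeta_2,\\
\zeta_1'&=\zeta_2+2\alpha\iota,&\zeta_2'&=-L^2\zeta_1-2L\zeta_2+2\alpha^2\iota,
\end{aligned}
$$

with $\iota=z_1-\zeta_1+w$. The error $\tilde z:=\operatorname{col}(z_1-\zeta_1,z_2-\zeta_2)$ satisfies

$$
\tilde z'=\begin{bmatrix}-2\alpha&1\\Q-2\alpha^2&1\end{bmatrix}\tilde z-2\alpha\begin{bmatrix}1\\\alpha\end{bmatrix}w .
$$

This matrix has eigenvalues $-\alpha$ and $1-\alpha$, and $\operatorname{col}(1,\alpha)$ is an eigenvector for $-\alpha$. The other two eigenvalues of $A$ equal $-L$, so $A$ is Hurwitz. With $p$ the Laplace variable, $\iota=\frac{p-\alpha}{p+\alpha}w$, and the transfer function from $w$ to $z_1$ is

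$$
-\frac{2\alpha}{p+\alpha}\cdot\frac{(L+\alpha)^2}{(p+L)^2}.
$$

Its impulse response $G$ therefore satisfies

$$
\|G\|_{\mathcal L_2}\le\sqrt{2\alpha}\,(1+\alpha/L)^2=\gamma_1\sqrt\beta. \tag{15}
$$

The value $\sqrt{2\alpha}$ is the familiar $H_2$ limit imposed by one unstable pole; see [11].

**Change of coordinates.** Put $a:=(\lambda_1+\lambda_2)/2$ and $\delta:=(\lambda_1-\lambda_2)/2$. While the saturation is inactive,

$$
\dot a=U-a+X\delta,\qquad\dot\delta=Uf-\delta+Xa,\qquad\ddot X=2a\delta,\qquad I_1-I_2=2(\delta-Xa).
$$

Define $\eta_1:=\delta-MX-bf$, $\eta_2:=a-b-NX^2$ and $q:=\dot X-M^2X$. The definitions of $M$, $b$ and $U$ give exactly

$$
\begin{aligned}
\dot\eta_1&=-\eta_1+X(a-b)-M\dot X-b\dot f,\\
\dot\eta_2&=-\eta_2+X(bf+\eta_1)-2NX\dot X,\\
\dot q&=2M^2X+2b^2f+2b\eta_1+2(a-b)\delta-M^2\dot X .
\end{aligned} \tag{16}
$$

Now set

$$
z:=\operatorname{col}(X,tq,\zeta_1,\zeta_2),\qquad\xi:=t^{3/2}\operatorname{col}(\eta_1,\eta_2),\qquad\varrho:=|z|+|\xi|,\qquad w:=-\frac{tb}\beta(n_1-n_2).
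$$

We work on an interval on which $\varrho\le\epsilon$. There $\dot X$, $f$ and $\delta$ are $O(\varrho/t)$, and $a-b=O(t^{-3/2}\varrho)$. For large $t_0$, we have $|X|<1$, and the saturation is inactive by (13). Moreover,

$$
\iota=3(P'')^2X-\zeta_1+w+O(\epsilon\varrho),\qquad\dot f=O\big(t^{-2}\varrho+t^{-3/2}|n|\big).
$$

Substituting in (14) and (16), and using (13), we obtain

$$
\dot\xi=-\xi+O(\epsilon\varrho+\epsilon|n|),\qquad t\dot z=\big(A+\tilde A(\vartheta)\big)z+Bw+O(|\xi|+\epsilon\varrho). \tag{17}
$$

The entries of $\tilde A$ are linear combinations of $3(P'')^2-1$ and $\frac{15}2(P')^2-1$. They are periodic with zero mean, so $\tilde A$ has a periodic primitive $\Psi$. Since $t\dot\vartheta=\Omega t^{3/2}$, the averaging variable $\bar z:=z-\Omega^{-1}t^{-3/2}\Psi(\vartheta)z$ satisfies

$$
t\dot{\bar z}=A\bar z+Bw+O\big(|\xi|+\epsilon\varrho+t^{-1}|n|\big). \tag{18}
$$

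**Stability.** Choose $\sigma\in(0,1)$ with $|\exp(A\tau)|\le C\exp(-2\sigma\tau)$ for $\tau\ge0$. For $t\ge t_1\ge t_0$, write

$$
\|n\|:=\|n\|_{\mathcal L_2(t_1,t)},\qquad\phi(t):=(t_1/t)^\sigma\varrho(t_1),\qquad\varrho^*(t):=\sup_{t_1\le t'\le t}(t'/t)^\sigma\varrho(t').
$$

Apply variation of constants to the first equation of (17), and then to (18). This gives

$$
|\xi(t)|+\Big|z(t)-\int_{t_1}^t\exp\!\big(A\ln(t/t')\big)Bw(t')\frac{dt'}{t'}\Big|\le C\phi(t)+C\epsilon\big(\varrho^*(t)+\|n\|\big). \tag{19}
$$

Since $|w|\le Ct^{1/2}|n|$, the integral in (19) is $O(\|n\|)$ by the Cauchy–Schwarz inequality. Thus $\varrho\le C(\phi+\|n\|)+C\epsilon\varrho^*$. The right-hand side times $t^\sigma$ is nondecreasing, so the same bound holds for $\varrho^*$. For large $t_0$ we conclude that

$$
\varrho^*(t)\le C\big(\phi(t)+\|n\|\big). \tag{20}
$$

Because $b(t_0)=0$ and $\zeta(t_0)=0$, the value $\varrho(t_0)$ is at most a $t_0$-dependent constant times the norm of the initial state. For small $\epsilon_0$, inequality (20) with $t_1=t_0$ keeps $\varrho\le\epsilon/2$. By continuation, the solution exists and these estimates hold for all time.

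Inequality (20) also gives $\limsup\varrho\le C\|n\|_{\mathcal L_2(t_1,\infty)}$ for every $t_1$. Hence $\varrho\to0$, and $x\to0$.

**Gain and energy.** Take $t_1=t_0$. Since $|n_1-n_2|\le\sqrt2\,|n|$, the first component of the integral in (19) has absolute value at most

$$
\frac{\|n\|}\beta\Big(\int_{t_0}^tG^2\big(\ln(t/t')\big)\,2b^2(t')\,dt'\Big)^{1/2}.
$$

By (13),

$$
2b^2=\frac\beta t+\frac\beta t\big(3(P'')^2-1\big)+O(t^{-3/2}). \tag{21}
$$

The oscillating term contributes $O(t_0^{-3/2})$ after one integration by parts. The last integral is therefore at most $\beta\|G\|_{\mathcal L_2}^2+C\epsilon$. With (15), (19) and (20), this gives

$$
|X(t)|\le(\gamma_1+C\epsilon)\|n\|+C(t_0/t)^\sigma\varrho(t_0).
$$

For large $t_0$ we have $\gamma_1+C\epsilon\le\gamma$, which is the gain estimate.

Finally, $|\lambda|^2=2a^2+2\delta^2=2b^2+O(t^{-2})$. Integrating (21) gives the energy $\beta\ln T+O(1)$. Shifting the time origin from $t_0$ to zero changes only the constants. ∎
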